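# On the Minimax Rate for a Regression Functional and Carleman's Condition on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second moment of a regression function on $[0,1]^d$ is estimated from $n$ observations. The regression function has Hölder smoothness $\beta<d/4$, and the response has bounded conditional second moment. The unknown design density is restricted only by $\|f\|_q\le b_q$, $q=2,3,\dots$, for a given nondecreasing sequence with $1<b_2<\infty$. For every such sequence the minimax error is shown to have the exact order
$$(n\log n)^{-2\beta/d}\Big(\sum_{2\le q\le \lceil\log n\rceil}b_q^{-1/2}\Big)^{-2+4\beta/d}.$$
Thus the higher moment bounds improve the rate if and only if they satisfy Carleman's condition. For densities bounded from above the order is $n^{-2\beta/d}(\log n)^{-2+2\beta/d}$.

**Keywords:** regression functional, minimax lower bound, partitioning estimate, moment problem

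## 1. Introduction

This paper determines how accurately the second moment of a Hölder regression function can be estimated, when the smoothness is below a quarter of the dimension and only bounds on the $L_q$ norms of the design density are known. These bounds enter the rate through a single number, a partial sum of Carleman's series. The lower bound is proved by moment matching. It is attained by a signed combination of partitioning estimates.

Let $X=(X^{(1)},\dots,X^{(d)})$ have distribution $\mu$, let $Y$ be square integrable, and put $m(x)=\mathbb E\{Y\mid X=x\}$. The smallest mean squared error of a predictor of $Y$ is
$$L^*=\mathbb E\{Y^2\}-S^*,\qquad\text{where}\quad S^*=\int m^2\,d\mu .$$
The difficult part in estimating $L^*$ is therefore $S^*$. In dimension reduction one compares $L^*$ with the corresponding error $L^*(I)$ of a subvector $(X^{(i)},i\in I)$.

Györfi and Walk (2015) showed that a partitioning estimate of $S^*$ is asymptotically normal around its expectation, at scale $n^{-1/2}$, without any smoothness assumption. Devroye et al. (2018) proved a nearest neighbor analogue. What limits such results is the bias, for which Györfi and Walk quote the order $n^{-1/d}$ for Lipschitz $m$. We ask how far any estimate can improve on this.

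Liitiäinen et al. (2010) reduced the bias to order $n^{-2/d}$. For smoothness $\beta<d/4$ and densities bounded away from zero and infinity, double cross-fitting gives $n^{-2\beta/d}$ up to logarithmic factors (Newey and Robins, 2018; McClean et al., 2024). The classical lower bound $n^{-4\beta/(4\beta+d)}$ of Robins et al. (2009) is smaller by a power of $n$. If the conditional variance is constant, the problem has a different, faster rate (Aronow and Lopatto, 2026; Dobriban et al., 2026).

The exponent $2\beta/d$ is the expected one for rough designs; see the discussion in McClean et al. (2024). Our contribution is the exact dependence of the minimax error on the design class. If $U$ is uniform on the cube, then $\|f\|_q\le b_q$ bounds the $q$-th moment of $f(U)$. Carleman's condition
$$\sum_q b_q^{-1/2}=\infty \tag{1}$$
guarantees that a law on $[0,\infty)$ obeying these bounds is determined by its moments (Shohat and Tamarkin, 1943). We show that, for $\beta<d/4$, condition (1) is necessary and sufficient for a better rate than under the $L_2$ bound alone.

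Several tools are borrowed. Moment matching and polynomial approximation for functionals go back to Lepski et al. (1999). The Poisson version and the effective sample size $n\log n$ appear in Jiao et al. (2015), Wu and Yang (2016) and Orlitsky et al. (2016). The product in our lower bound imitates Ingham (1934). Lemma 3 uses superoscillation in the sense of Berry (1994). Lemma 4 combines barycentric spanners (Awerbuch and Kleinberg, 2008) with a sampling argument like that of Gärtner and Welzl (2001).

## 2. An Extrapolated Splitting Estimate

Fix $0<\beta<d/4$, $C>0$ and a sequence
$$1<b_2\le b_3\le\dots\le\infty,\qquad b_2<\infty .$$
Let $\mathcal D$ be the class of distributions of $(X,Y)$ with the following properties:

- $X$ has a density $f$ on $[0,1]^d$, and $\|f\|_q\le b_q$ for all integers $q\ge2$.
- $\mathbb E\{Y^2\mid X\}\le1$.
- $m$ is $(\beta,C)$-smooth, that is, its partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C$.

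The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $n$ large. Put $\gamma=2\beta/d<1/2$, $\ell=\lceil\log n\rceil$ and
$$J=J_n=\sum_{q=2}^{\ell}b_q^{-1/2},\qquad k_*=\frac{n\ell}{J^2},\qquad \rho_n=k_*^{-\gamma}J^{-2}=(n\ell)^{-\gamma}J^{-2(1-\gamma)}.$$
Since $b_2^{-1/2}\le J\le\ell$, we have $n/\ell\le k_*\le b_2n\ell$.

Let $\mathcal P_s$ be the partition of the unit cube into $k_s=2^{ds}$ congruent cubes, and let $s_*$ be the first level with $k_{s_*}\ge256k_*$. We use the levels $0\le s\le 2s_*$.

Let $v(x)\in\mathbb R^D$ be the vector of monomials of degree less than $\beta$. We say that $z_1,\dots,z_N$ *cover* $x$ if
$$v(x)=\sum_j w_jv(z_j)\quad\text{with all } |w_j|\le1 .$$
Among such weight vectors we always take the one of least Euclidean norm.

Put $r=\lceil12D/c_0\rceil$, where $c_0$ is the absolute constant of Lemma 3, and
$$T_s=\max\Big\{8,\tfrac12\sqrt{k_s/k_*}\Big\},\qquad g_s=g_*(1+|s-s_*|)^3 .$$
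Because $\log T_s\le3d(1+|s-s_*|)$, we can fix an integer $g_*=g_*(d,\beta)$ such that
$$\eta:=r\sum_{s}\frac{\log T_s}{g_s}\le\frac{1-2\gamma}{2560}. \tag{2}$$

Consider the triples $\nu=(s,i,a)$ with $0\le s\le2s_*$, $1\le i\le\ell$ and $1\le a\le r$. Each triple has its own independent *stream* of copies of $(X,Y)$, arriving at the times of a unit rate Poisson process. Lemma 3, applied at level $s$ with $g=2^ig_s$, supplies a time step $\delta_\nu$ and real coefficients $c_{\nu,1},\dots,c_{\nu,K_\nu}$ with sum one.

For a vector $\mathbf j=(j_\nu)$ with $1\le j_\nu\le K_\nu$, we define a regression estimate $m_{\mathbf j}$. Separately for each level $s$ and each cell $A\in\mathcal P_s$, start with $U=A$ and perform the following rounds in the order $i=\ell,\ell-1,\dots,1$.

1. From each of the $r$ streams $\nu=(s,i,a)$, draw the first observation whose design point lies in $U$, provided that it arrives by time $j_\nu\delta_\nu$.
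2. Give each $x\in U$ covered by the design points just drawn the corresponding weighted sum of their responses as its level $s$ value. Remove these $x$ from $U$.

Let $m_{\mathbf j}(x)$ be the value from the finest level at which $x$ received one, and $0$ if there is no such level. Put
$$m_n=\sum_{\mathbf j}\Big(\prod_\nu c_{\nu,j_\nu}\Big)m_{\mathbf j}. \tag{3}$$
Take an independent copy $m_n'$ and $n'=\lceil n/2\rceil$ observations independent of both, and define
$$S_n=\frac1{n'}\sum_{i=1}^{n'}\Big(Y_i\,m_n(X_i)+Y_i\,m_n'(X_i)-m_n(X_i)m_n'(X_i)\Big). \tag{4}$$

Finally, fill the streams with the remaining $\lfloor n/2\rfloor$ observations. If these suffice, let $\bar S_n$ be $S_n$ truncated to $[0,1]$. Otherwise put $\bar S_n=0$.

**Theorem 1** *Assume $0<\beta<d/4$, and let $(b_q)$ be nondecreasing with $1<b_2<\infty$. There are positive constants $c_1,c_2,n_0$, depending only on $d,\beta,C,b_2$, such that for $n\ge n_0$*
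$$c_1\rho_n\le\inf_{\hat S}\sup_{\mathcal D}\mathbb E|\hat S-S^*|\le\sup_{\mathcal D}\mathbb E|\bar S_n-S^*|\le c_2\rho_n ,$$
*where the infimum is over all, possibly randomized, estimates. The lower bound also holds on the subclass where $Y\in\{-1,1\}$, $f\ge c_1J_n^{-2}$, and $\mathbb E\{Y\mid X^{(i)},i\in I\}=0$ for every proper subset $I$ of the coordinates.*

Evaluating $J_n$ gives the following.

**Corollary 2** *Under the conditions of Theorem 1, the minimax error is $o((n\log n)^{-\gamma})$ if and only if (1) holds. For fixed $B>1$ its exact order is as follows.*

| Condition on the density | Minimax error |
|---|---|
| $f\le B$ | $n^{-\gamma}(\log n)^{\gamma-2}$ |
| $b_q=Bq^a$, $0<a<2$ | $n^{-\gamma}(\log n)^{-\gamma-(2-a)(1-\gamma)}$ |
| $b_q=Bq^2$ | $(n\log n)^{-\gamma}(\log\log n)^{-2(1-\gamma)}$ |
| $b_q=Bq^a$, $a>2$ | $(n\log n)^{-\gamma}$ |
| $\lVert f\rVert_q\le B$ for one integer $q\ge2$ | $(n\log n)^{-\gamma}\min\{q,\log n\}^{-2(1-\gamma)}$, uniformly in $q$ |

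For example, if $m$ is Lipschitz, $d\ge5$ and $f\le B$, then the order $n^{-1/d}$ can be improved to $n^{-2/d}(\log n)^{-2+2/d}$, and no further. If (1) fails, then adding a sufficiently small fixed positive lower bound on $f$ does not change the rate.

If $|Y|\le1$ is imposed, the same rates hold for $L^*$, since $\mathbb E\{Y^2\}$ is estimated with error $O(n^{-1/2})$. On the subclass in Theorem 1 we have $L^*(I)-L^*=S^*$, so the lower bound also applies to this difference. This is a worst case statement, and says nothing about the bias under the hypothesis $L^*=L^*(I)$.

The estimate uses $\beta$ and $(b_q)$. We claim neither asymptotic normality nor computational efficiency for it.

## 3. Proof of Theorem 1

The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $d,\beta,C,b_2$. We show that
$$|\mathbb E S_n-S^*|\lesssim\rho_n, \tag{5}$$
$$\sqrt{\mathbb Var(S_n)}\lesssim\ell^5n^{-1/2+300\eta}, \tag{6}$$
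and that, on the stated subclass,
$$\inf_{\hat S}\sup\mathbb E|\hat S-S^*|\gtrsim\rho_n. \tag{7}$$

By (2), the right side of (6) is $\lesssim\rho_n$. Stream $\nu$ is needed only up to time $K_\nu\delta_\nu\le80n/(2^ig_s)$. The total number of observations in the streams is therefore Poisson with mean at most $160\eta n\le n/16$. It exceeds $\lfloor n/2\rfloor$ with probability $O(1/n)$. As $S^*\in[0,1]$, relations (5)–(7) imply the theorem.

We use the notation
$$H(t)=\#\{q:2\le q\le\ell,\ t>eb_q\}.$$

**Proof of (5).**
Put $\Delta(x)=\mathbb E m_n(x)-m(x)$. Independence in (4) gives
$$\mathbb ES_n=S^*-\int\Delta^2d\mu .$$

Let $f_s(x)$ be the average of $f$ over the level $s$ cell containing $x$, and let $H_s=H(f_s)$. Jensen's inequality gives $\|f_s\|_q\le b_q$. By Markov's inequality, $\{H_s\ge j\}$ has volume at most $e^{-j-1}$ for $j\ge1$. Hence $\int e^{H_s/2}dx\le2$, and the Cauchy–Schwarz inequality yields
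$$\int e^{H_s/4}(1+f)\,dx\lesssim1. \tag{8}$$

*The effect of the signed combination.* Fix a cell $A\in\mathcal P_s$. Given the earlier rounds, put $u=\mu(U)$. The draw from stream $\nu$ is present with probability $1-e^{-j_\nu\delta_\nu u}$. If present, it has the law of $(X,Y)$ given $X\in U$.

The joint law of the draws in $A$ is a composition of these kernels, and each $j_\nu$ of level $s$ occurs in exactly one of them. Thus the summation in (3) replaces each presence probability by
$$p_\nu(u)=\sum_jc_{\nu,j}(1-e^{-j\delta_\nu u}).$$
This number is nonnegative but may exceed one. We obtain a signed law of total mass one.

The total variation measure of one signed kernel is $p_\nu+|1-p_\nu|$ times the probability kernel with presence probability
$$\tilde p_\nu=\frac{p_\nu}{p_\nu+|1-p_\nu|}\ge\min\{p_\nu,1/2\}.$$
We have $p+|1-p|\le\max\{1,p^2\}$ and $u\le\mu(A)$. By Lemma 3(b), the product of these factors over all draws in $A$ is therefore at most
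$$W_s=\exp\Big(\frac{80r\log T_s}{g_s}\,H_s\,\mathbb I_{\{H_s\ge g_s\}}\Big).$$

Let $\pi_s(x)$ be the probability that $x$ receives no level $s$ value when the rounds are run with the probabilities $\tilde p_\nu$. The signed mass of this event is at most $W_s\pi_s$ in absolute value.

If $x$ does receive a level $s$ value, its weights reproduce polynomials of degree less than $\beta$. By Taylor's theorem, the mean of this value given the design points differs from $m(x)$ by $\lesssim2^{-s\beta}$.

Different levels use independent streams. Decomposing according to the finest level with a value, we get
$$|\Delta|\lesssim\sum_{s=-1}^{2s_*}2^{-s\beta}V_s,\qquad V_s=W_s\prod_{t>s}W_t\pi_t. \tag{9}$$
The term $s=-1$ accounts for points without any value, with $W_{-1}=1$ and $H_{-1}=0$.

*The uncovered mass.* Put
$$\varepsilon_s=g_s^2J^{-2}\min\{1,k_s/k_*\}.$$
Let $u_i$ be the mass of $U$ after round $i$ under the probabilities $\tilde p_\nu$, and let $u_{\ell+1}=\mu(A)$. When Lemma 3(c) applies, Lemma 4 with $z=4^i\varepsilon_s/k_s$ gives
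$$(\mathbb Eu_i^2)^{1/2}\le\tfrac18(\mathbb Eu_{i+1}^2)^{1/2}+4^i\varepsilon_s/k_s .$$
In the remaining case $s\ge s_*$ and $2^ig_s>J/2$, so $u_i\le\mu(A)\le4^{i+1}\varepsilon_s\mu(A)$. Iterating, and using $8^{-\ell}\le1/(n\ell)\le\varepsilon_s$, we obtain
$$\int_A\pi_s\,d\mu=\mathbb Eu_1\le33\,\varepsilon_s\int_A(1+f)\,dx .$$
Both $H_s$ and $H_{s-1}$ are constant on the cells of $\mathcal P_s$. Hence (8) implies
$$\int\big(e^{H_s/4}+e^{H_{s-1}/4}\big)\pi_s\,d\mu\lesssim\varepsilon_s. \tag{10}$$

*Summation over the levels.* For $s<2s_*$ let $Z_s=\prod_{t\ge s}W_t^4\prod_{t>s}\pi_t$. Since $320\eta\le1/8$,
$$\prod_{t\ge s}W_t^4\le\max_{t\ge s}\exp\big(H_t\mathbb I_{\{H_t\ge g_t\}}/8\big).$$
Consequently
$$Z_s\le e^{H_s/4}\pi_{s+1}+\sum_{t>s}e^{-g_t/8}e^{H_t/4}\pi_t ,$$
and (10) gives
$$\int Z_s\,d\mu\lesssim\varepsilon_{s+1}+J^{-2}\sum_tg_t^2e^{-g_t/8}\lesssim g_{s+1}^2J^{-2}.$$
Now $V_s^4\le Z_s\pi_{s+1}$. By the Cauchy–Schwarz inequality and (10),
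$$\int V_s^2d\mu\lesssim g_{s+1}^2J^{-2}\min\{1,k_{s+1}/k_*\}^{1/2}.$$
For the finest level, (8) gives $\int V_{2s_*}^2d\mu\lesssim1$. Minkowski's inequality in (9) now yields
$$\|\Delta\|_{L_2(\mu)}\lesssim k_*^{-\gamma}+J^{-1}\sum_{s=0}^{2s_*}k_s^{-\gamma/2}g_s\min\{1,k_s/k_*\}^{1/4}\lesssim J^{-1}k_*^{-\gamma/2}.$$
In the last step the summands decay exponentially in $|s-s_*|$, because $0<\gamma/2<1/4$. Also $k_*^{-\gamma/2}\lesssim1/\ell\le1/J$. This proves (5).

**Proof of (6).**
By Lemma 3(a), the absolute values of the coefficients in (3) sum to at most $e^{150\eta\ell}\lesssim n^{150\eta}$. The coefficients themselves sum to one. Thus $S_n$ is a linear combination, of total absolute weight $\lesssim n^{300\eta}$, of the statistics (4) formed with pairs $m_{\mathbf j},m'_{\mathbf j'}$. It suffices to show that each of these has standard deviation $\lesssim\ell^5/\sqrt n$.

Condition on all arrival times and design points in the streams. Then $m_{\mathbf j}(x)$ and $m'_{\mathbf j'}(x)$ are independent, and each has second moment at most $r^2$. So the expected conditional variance of (4), given the streams, is $\lesssim1/n$. It remains to bound the variance of
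$$\int(m_{\mathbf j}-m)(m'_{\mathbf j'}-m)\,d\mu. \tag{11}$$

For $s\ge1$, let $B_s$ be the set where each of the two estimates has a value at some level $\ge s$, but at least one has no value at a level $>s$. Let $B_0$ be the rest of the cube. Write (11) as $\sum_sI_s$, where $I_s$ is the integral over $B_s$.

For $A\in\mathcal P_s$, the integral over $B_s\cap A$ depends only on arrivals with design point in $A$. By the Poisson property these integrals are independent. The conditional moment bound and Minkowski's inequality give
$$\mathbb Var(I_s)\lesssim\sum_{A\in\mathcal P_s}\mathbb E\,\mu(B_s\cap A)^2 .$$
For $s\ge s_*$, the sum is at most $\sum_A\mu(A)^2\le b_2^2/k_s\lesssim\ell/n$.

For $s<s_*$, each point of $B_s\cap A$ is left uncovered at level $s+1$ by at least one of the estimates. In these runs a draw is present with probability at least $\frac12\min\{1,\delta_\nu u\}$. Iterating Lemma 4 with $z=1/\delta_\nu$, we find that the uncovered mass in a cell of level $s+1$ has root mean square at most
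$$8^{-\ell}+\sum_{i\ge1}8^{-i}\,\frac{\ell+2^ig_{s+1}}n\lesssim\frac{\ell^3}n .$$
There are $2^d$ such cells in $A$, so $\mathbb Var(I_s)\lesssim k_s\ell^6/n^2\lesssim\ell^7/n$. Summing the standard deviations over the $O(\ell)$ levels proves (6).

**Proof of (7).**
Put $\kappa=1/(16J^2)$ and $\Theta=\kappa\ell^2$. From $J\ge b_2^{-1/2}$ and $J\ge(\ell/2)b_\ell^{-1/2}$ we get
$$\kappa\le b_2/16,\qquad\Theta\le b_\ell/4. \tag{12}$$

*A signed measure with vanishing moments.* Write $t=\Theta\sin^2\theta$. For an integer $M\ge1$,
$$G_M(t)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2$$
is a polynomial of degree $M-1$ in $t$. It satisfies $G_M(0)=1$ and $0\le G_M(t)\le\min\{1,\Theta/(M^2t)\}$ on $(0,\Theta]$. Define
$$M_q=1+\Big\lfloor\frac{\ell}{J\sqrt{b_q}}\Big\rfloor,\qquad P=G_\ell\prod_{q=2}^\ell G_{M_q}.$$
By the definition of $J$, the degree of $P$ is less than $2\ell$. Since $G_{M_q}(t)\le b_q/(16t)$, we have on $(0,\Theta]$
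$$0\le P(t)\le\min\{1,\kappa/t\},\qquad t^{q-1}P(t)\le(b_q/16)^{q-1}\kappa/t\quad(2\le q\le\ell). \tag{13}$$

Take the Chebyshev nodes $t_j=\Theta\sin^2\theta_j$, where $\theta_j=(2j+1)\pi/(16\ell)$ and $0\le j<4\ell$. They satisfy $t_j\ge\kappa(2j+1)^2/64$, so $\sum_j2\kappa/t_j\le160$.

By Lagrange interpolation, every polynomial $R$ of degree less than $4\ell$ satisfies
$$R(0)=\sum_j\lambda_jR(t_j),\qquad\lambda_j=\frac{(-1)^j\cot\theta_j}{4\ell},\qquad|\lambda_j|\le2 .$$
Put $\omega_j=\kappa\lambda_jP(t_j)/t_j$. Taking $R(t)=t^{i-1}P(t)$ gives
$$\sum_j\omega_jt_j=\kappa,\qquad\sum_j\omega_jt_j^i=0\quad(2\le i\le2\ell). \tag{14}$$
Moreover, (12) and (13) give
$$\sum_j|\omega_j|\le160,\qquad\sum_j|\omega_j|t_j\le160\kappa,\qquad\sum_j|\omega_j|t_j^q\le160\Big(\frac{b_q}{16}\Big)^q\quad(2\le q\le\ell). \tag{15}$$

*Two priors.* Use the $k=k_{s_*}$ cells of side $h=2^{-s_*}$. Let $\alpha>0$ be a small constant depending on $b_2$. Independently, each cell gets type $j$ with probability $\alpha|\omega_j|$, and is neutral with the remaining probability. Let $\tilde f=t_j$ on cells of type $j$ and $\tilde f=1$ on neutral cells. Put $F=\int\tilde f\,dx$ and $f=\tilde f/F$.

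Fix a nonzero smooth function $\psi$, compactly supported in the open unit cube and odd in each coordinate about the center. With $x_A$ the lower corner of $A$, let
$$m(x)=\sum_Aa_Ah^\beta\psi((x-x_A)/h),\qquad a_A\in\{-1,0,1\}.$$
After multiplying $\psi$ by a small constant depending on $d,\beta,C$, every such $m$ is $(\beta,C)$-smooth and bounded by one. Let $Y\in\{-1,1\}$ have conditional mean $m(X)$.

Under the prior $+$, the coefficient $a_A$ is an independent fair sign if the type $j$ of $A$ has $\omega_j>0$, and is zero otherwise. The prior $-$ uses the types with $\omega_j<0$ instead. As $f$ is constant on cells, the oddness of $\psi$ gives $\mathbb E\{Y\mid X^{(i)},i\in I\}=0$ for every proper subset $I$.

*The norm constraints.* Let $\Omega$ be the union of the non-neutral cells. By (15), the variable
$$\operatorname{vol}(\Omega)+\sum_{q=2}^\ell(2/b_q)^q\int_\Omega\tilde f^q\,dx$$
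has mean at most $163\alpha$. With probability at least $1-163\sqrt\alpha$ it is at most $\sqrt\alpha$. On this event, for small $\alpha$, we have $F\ge1-\sqrt\alpha\ge\max\{1/2,1/b_2\}$ and
$$b_q^{-q}\int f^qdx\le(Fb_2)^{-q}+\sqrt\alpha\,(2F)^{-q}\le\big((1-\sqrt\alpha)b_2\big)^{-2}+\sqrt\alpha\le1$$
for $2\le q\le\ell$. For $q>\ell$, (12) gives $f\le\max\{1,\Theta\}/F\le b_q$.

*Separation.* We have $S^*=\|\psi\|_2^2\,k^{-\gamma}F_1/F$, where $F_1$ is the integral of $\tilde f$ over the cells with $a_A\ne0$. By (15), both $F$ and $F_1$ have variance $\lesssim1/k$, and $k^{-1/2}=o(\kappa)$. The mean of $F$ is the same under both priors, and lies in $[1/2,2]$ for small $\alpha$. The two means of $F_1$ are at most $160\alpha\kappa$, and by (14) they differ by $\alpha\kappa$.

By Chebyshev's inequality there are thus numbers $S_+,S_-$ with
$$\Lambda:=S_+-S_-\gtrsim\kappa k^{-\gamma}\gtrsim\rho_n$$
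and the following property. For small $\alpha$ and large $n$, with probability at least $0.9$ under the prior $\pm$, the distribution belongs to $\mathcal D$, $1/2\le F\le3$, and $|S^*-S_\pm|\le\Lambda/4$. On this event also $f\ge\min\{1,\kappa/64\}/3\gtrsim J^{-2}$.

*Indistinguishability.* Observe a sample of Poisson size with mean $4nF$. Its design points form a Poisson process of intensity $4n\tilde f$. Under either prior, the data in different cells are therefore independent. A cell of type $j$ contains a Poisson number of points with mean
$$z_j=4nt_j/k\le\ell/1024 .$$

Let $Q_N^0$ be the law of $N$ observations in a cell with $a_A=0$. Let $Q_N^1$ be their law when $a_A$ is a fair sign. Neither depends on the type, and $Q_N^1=Q_N^0$ for $N\le1$. The difference of the laws of the data in one cell under the two priors is
$$\alpha\sum_{N\ge2}\Big(\sum_j\omega_je^{-z_j}\frac{z_j^N}{N!}\Big)(Q_N^1-Q_N^0).$$
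Expand the exponential. By (14), all terms of degree at most $2\ell$ in $z_j$ vanish. So the total variation distance for one cell is at most
$$160\alpha\sum_{i>2\ell}\frac{(\ell/512)^i}{i!}\le e^{-2\ell}\le n^{-2}.$$
For the whole sample it is at most $k/n^2=o(1)$.

Suppose that $\hat S$ has maximal error $\rho$ on the subclass. Apply it to the first $n$ observations, if there are that many, and choose the nearer of $S_+$ and $S_-$. Under either prior this test errs with probability at most $0.1+o(1)+4\rho/\Lambda$. The two error probabilities sum to at least $1-o(1)$. Hence $\rho\ge\Lambda/20$ for large $n$.

All $o(1)$ terms are uniform in $(b_q)_{q\ge3}$, since $b_2^{-1/2}\le J\le\ell$. This proves (7), and the theorem. ∎

It remains to prove the two lemmas.

**Lemma 3** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Given a level $s$ and an integer $g\ge1$, put $\delta=n/(\ell+g)$. There are real numbers $c_j$, $1\le j\le K\le1+80\ell/g$, with sum one, such that the function $p(u)=\sum_jc_j(1-e^{-j\delta u})$, $u\ge0$, and its coefficients satisfy*

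*(a) $\sum_j|c_j|\le T_s^{150\ell/g}$;*

*(b) $0\le p(u)\le T_s^{40\lfloor H(k_su)/g\rfloor}$;*

*(c) $p(u)\ge c_0\min\{1,\,uJ^2\max\{k_s,k_*\}/g^2\}$, unless $s\ge s_*$ and $g>J/2$.*

**Proof.** Write $T=T_s$ and $\xi=e^{-\delta u}=\cos^2(\theta/2)$ with $0\le\theta<\pi$. Then
$$2\min\{1,\delta u\}\le\theta^2\le4\delta u. \tag{16}$$
We construct an even trigonometric polynomial $Q(\theta)\ge0$ of degree at most $80\ell/g$ that vanishes at $\theta=0$. It is a polynomial in $\xi$ of the same degree. Define the coefficients by $\sum_jc_j\xi^j=\xi(1-Q)$. They sum to one, and
$$p=1-\xi+\xi Q .$$
So it suffices to verify (b) for $Q$, and (c) for either $Q$ or $1-\xi$.

Property (a) then follows. Indeed, (b) for $Q$ gives $|1-Q|\le T^{40\ell/g}$ for $0\le\xi\le1$. A polynomial of degree $N$ bounded by one on $[0,1]$ has Chebyshev coefficients of modulus at most $2$, and the constant one has modulus at most $1$. By the three-term recurrence, the shifted Chebyshev polynomial of degree $i$ has absolute coefficient sum at most $7^i$. The absolute coefficient sum of the polynomial is therefore at most $15^N$. Finally, $15^{80}T^{40}\le T^{150}$ because $T\ge8$.

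We shall use $F_M(\theta)=M^{-1}\sum_{i=1}^M\sin^2(i\theta/2)$, which satisfies
$$\tfrac1{800}\min\{1,M^2\theta^2\}\le F_M(\theta)\le\min\{1,M^2\theta^2\}. \tag{17}$$
For $M\theta\ge2\pi$, the lower bound follows from $|\sum_i\cos i\theta|\le\pi/\theta$. Otherwise, use $\sin(i\theta/2)\ge i\theta/\pi$ for $i\le\max\{1,M/2\}$.

*Case 1: $s<s_*$.* Here $n\ell\ge J^2\max\{k_s,k_*\}/256$. If $g\le\ell$, take $Q=F_M$ with $M=\lfloor\ell/g\rfloor$. Then $M^2\delta\ge n\ell/(8g^2)$, so (16) and (17) give (c). If $g>\ell$, take $Q=0$ and use $1-\xi\ge\frac12\min\{1,\delta u\}$ with $\delta\ge n\ell/(2g^2)$. Both choices satisfy (b).

*Case 2: $s\ge s_*$ and $g>J/2$.* Take $Q=0$.

*Case 3: $s\ge s_*$ and $g\le J/2$.* For $v\ge1$ put
$$N_v=\#\{i\ge1:\ 1+ig\le\ell,\ 4^{v-1}<eb_{1+ig}\le4^v\},\qquad\Sigma=\sum_vN_v2^{-v}.$$
Below, $v$ ranges over the indices with $N_v>0$, and $v_0$ is the smallest of them. By monotonicity, the sum of the numbers $b_{1+ig}^{-1/2}$ lies between $J/g-1$ and $J/g$. Hence
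$$\frac J{8g}\le\Sigma\le\frac Jg,\qquad\sum_vN_v\le\frac\ell g,\qquad\sum_{v:\,4^v<t}N_v\le\Big\lfloor\frac{H(t)}g\Big\rfloor. \tag{18}$$
Let $\sigma=T\ell/J=\frac12\sqrt{k_s\ell/n}$. From (18) and (16),
$$2^{v_0}\le8\ell/J\le\sigma,\qquad\sigma\theta\le\sqrt{k_su}. \tag{19}$$
Define
$$M_v=\lceil2^{-v}\sigma/T\rceil,\qquad y_v(\theta)=\frac{2^{-v}\sigma}{M_v}\sin M_v\theta .$$
Then $|y_v|\le\min\{2^{-v}\sigma\theta,T\}$, and (18) gives $\sum_vN_vM_v\le2\ell/g$.

Let $P_v$ be the Taylor polynomial of the exponential function of degree $20N_v-1$. With $\mathrm i=\sqrt{-1}$, put
$$E_\tau=\prod_vP_v(\mathrm i\tau N_vy_v),\qquad R=\Big(\frac{2^{-v_0}\sigma}{M_{v_0}}\Big)^2F_{M_{v_0}},\qquad Q=\frac1{10}\Big(\int_0^1|1-E_\tau|^2d\tau+R\Big).$$
Since $E_\tau(-\theta)=\overline{E_\tau(\theta)}$, the trigonometric polynomial $Q$ is even. It is nonnegative, vanishes at zero, and has degree at most $80\ell/g$. For $0\le\tau\le1$, Taylor's formula gives
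$$\big|P_v(\mathrm i\tau N_vy_v)-e^{\mathrm i\tau N_vy_v}\big|\le\frac{|N_vy_v|^{20N_v}}{(20N_v)!}\le(|y_v|/7)^{20N_v}. \tag{20}$$

Over the indices with $2^v\ge\sigma\theta$, the errors in (20) sum to at most $2\cdot7^{-20}\min\{1,2^{-v_0}\sigma\theta\}$. Every other factor of $E_\tau$ has modulus at most $T^{20N_v}$. With $N=\sum_{v:\,2^v<\sigma\theta}N_v$, this gives $|E_\tau|\le2T^{20N}$. By (17), $R\le1$ if $N=0$, and $R\le T^2$ always. Thus $Q\le T^{40N}$, and (b) follows from (18) and (19).

For (c), first let $\sigma\theta>2^{v_0}$. By (19) and $T\ge8$ we have $2^{-v_0}\sigma/M_{v_0}\ge1$. So (17) gives $R\ge1/800$.

Next let $\sigma\theta\le2^{v_0}$. Then $\theta\le1$ and $M_v\theta\le1+1/T<\pi/2$, so
$$\Phi:=\sum_vN_vy_v\ge\sigma\Sigma\theta/2 .$$
By (20), $|E_\tau-e^{\mathrm i\tau\Phi}|\le4\cdot7^{-20}\min\{1,\sigma\Sigma\theta\}$. On the other hand,
$$\int_0^1|1-e^{\mathrm i\tau\Phi}|^2d\tau=2\Big(1-\frac{\sin\Phi}\Phi\Big)\ge\tfrac14\min\{1,\Phi^2\}.$$
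The triangle inequality gives $\int_0^1|1-E_\tau|^2d\tau\ge\frac1{25}\min\{1,\sigma\Sigma\theta\}^2$.

In both ranges, therefore, $Q\ge\min\{1,\sigma\Sigma\theta\}^2/8000$. Since $g\le\ell$, we have $\sigma\Sigma\ge1$ and $\sigma^2\Sigma^2\delta\ge k_sJ^2/(512g^2)$. Now (16) gives (c). ∎

**Lemma 4** *Let $\mu(U)=u>0$ and $z>0$. Consider $r=\lceil12D/c_0\rceil$ independent draws, each present with probability $p\ge c_0\min\{1,u/z\}$, and distributed as $\mu(\cdot\mid U)$ if present. The mass $u'$ of the part of $U$ that they do not cover satisfies*
$$(\mathbb Eu'^2)^{1/2}\le(u+z)/8 .$$

**Proof.** Every finite family of points has a subfamily of at most $D$ points that covers all of them. To see this, choose among the vectors $v(\cdot)$ a basis of their span with maximal volume, and apply Cramer's rule. Fix such a subfamily for every family.

Among $N+2$ points, call a pair bad if neither member is covered by the other $N$ points. One member of a bad pair belongs to the covering subfamily of the whole family. The other belongs to the covering subfamily of the family with the first member removed. So there are at most $D^2$ bad pairs.

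Let $N$ be the number of draws present, and add two independent points from $\mu(\cdot\mid U)$. By exchangeability,
$$\mathbb E\{(u'/u)^2\mid N\}\le\frac{2D^2}{(N+1)(N+2)}.$$
Since $N$ is binomial with parameters $(r,p)$, the expectation of the right side is at most $2D^2/(rp)^2$. The claim follows from $u/p\le(u+z)/c_0$. ∎

## References

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

M. V. Berry. Faster than Fourier. In *Quantum Coherence and Reality*, pages 55–65. World Scientific, 1994.

L. Devroye, L. Györfi, G. Lugosi, and H. Walk. A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics*, 12:1752–1778, 2018.

E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

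B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

L. Györfi and H. Walk. On the asymptotic normality of an estimate of a regression functional. *Journal of Machine Learning Research*, 16:1863–1877, 2015.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32, 1934.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61:2835–2885, 2015.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

E. Liitiäinen, F. Corona, and A. Lendasse. Residual variance estimation using a nearest neighbor statistic. *Journal of Multivariate Analysis*, 101:811–823, 2010.

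A. McClean, S. Balakrishnan, E. H. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113:13283–13288, 2016.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

J. A. Shohat and J. D. Tamarkin. *The Problem of Moments*. American Mathematical Society, 1943.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.
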